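# Can a Preconditioner Replace the Sign? An $\ell_{2/3}$ Law for SGD against SignSGD and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD and Muon provably outperform SGD, and the known speedups are largest when the gradient noise is concentrated in a few directions. These comparisons give SGD a single learning rate, although the noise profile is part of the problem specification. We ask how much of the speedup remains when SGD may use the best fixed preconditioner for that profile. Under $\ell_\infty$-smoothness, coordinate-wise variance bounds $\sigma_i^2$ and $\ell_1$-stationarity, we show that the best preconditioner has stochastic complexity proportional to $\|\sigma\|_{2/3}^2$, up to a factor $\log d$. SignSGD pays $\|\sigma\|_1^2$. Thus a rescaling of the coordinates removes the stochastic advantage of SignSGD under sparse noise, while under homogeneous noise SignSGD beats every fixed preconditioner by a factor of order $d/\log d$. We prove that this logarithm is exact unless the target accuracy is exponentially small. For matrices the law holds with the Schatten-$2/3$ quasi-norm and no logarithm. It also holds for all left preconditioners computed from earlier batches, so it is essential that Muon normalizes the same batch on which it steps.

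## 1 Introduction

SignSGD (Bernstein et al., 2018) and Muon (Jordan et al., 2024) apply a nonlinear map to the stochastic gradient before taking a step. Tao et al. (2026a) identified a problem class in which this provably helps. The objective is $L$-smooth in the $\ell_\infty$-norm with initial gap $\Delta$, the noise in coordinate $i$ has variance at most $\sigma_i^2$, and the goal is a gradient of $\ell_1$-norm below $\epsilon$. On this class SignSGD has sample complexity

$$
\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac{\|\sigma\|_1^2L\Delta}{\epsilon^4}\right). \tag{1}
$$

Their lower bound for SGD has a stochastic term that is larger by the factor $\chi(\sigma)=d\|\sigma\|_2^2/\|\sigma\|_1^2$. This factor equals $d$ for one noisy coordinate and $1$ for homogeneous noise. Tao et al. (2026b) obtained a tight comparison for $m\times n$ matrices, in which Muon's speedup grows from $m$ to $m^2$ as the noise becomes concentrated.

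In both comparisons, SGD must use the same learning rate in noisy and in quiet directions. A user who knows $\sigma$ would rescale the coordinates first. Moreover, diffusion approximations describe SignSGD itself as SGD preconditioned by $\operatorname{diag}(1/\sigma_i)$ (Compagnoni et al., 2025; Wang et al., 2026). This suggests a question:

> *How much of the advantage of the sign remains if SGD is given the best linear preconditioner?*

The answer is governed by the quasi-norm $\|\sigma\|_{2/3}=(\sum_i\sigma_i^{2/3})^{3/2}$. The table lists the coefficient of $L\Delta/\epsilon^4$ in the sample complexity, with $\widetilde\Theta$ hiding one factor of $\log(1+d)$.

| Setting | SGD (earlier work) | Best fixed preconditioner (this paper) | SignSGD or Muon |
|---|---|---|---|
| Vectors | $\Omega(d\lVert\sigma\rVert_2^2)$ | $\widetilde\Theta(\lVert\sigma\rVert_{2/3}^2)$ | $\Theta(\lVert\sigma\rVert_1^2)$ |
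| Vectors, all $\sigma_i=1$ | $\Omega(d^2)$ | $\Theta(d^3/\log d)$ | $\Theta(d^2)$ |
| Matrices | $\Theta(m^2\lVert\Sigma\rVert_F^2)$ | $\Theta(\lVert\Sigma\rVert_{2/3}^2)$ | $\Theta(\lVert\Sigma\rVert_*^2)$ |

Our contributions are the following.

- **Bounds for the best preconditioner.** Learning rates proportional to $\sigma_i^{-2/3}$, mildly regularized, attain the rate in the table. No positive definite preconditioner, diagonal or not, improves on them by more than a logarithm (Theorems 1 and 2).
- **An exact separation under homogeneous noise.** No stochastic separation between SignSGD and SGD was known in this regime. We show a gap of $\Theta(d/\log d)$ against the best preconditioner (Corollary 1). The matching upper bound improves on the descent lemma, using a quantitative form of a result of Hájek (1998) on smooth functions on $c_0$.
- **Extension to Muon and to delayed preconditioners.** For matrices, our bounds match up to universal constants for every noise spectrum (Theorem 3). The stochastic lower bound persists when a new left preconditioner is chosen at each step from the entire past (Theorem 4).

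## 2 Related Work

**Sign methods as preconditioned SGD.** Xiao et al. (2025), Compagnoni et al. (2025) and Wang et al. (2026) derive continuous-time models in which the sign acts as a noise-dependent preconditioner. Paquette et al. (2026) find a related effect for Muon on least squares. Xie et al. (2025) show that adaptive methods and steepest descent are analyzed under different notions of smoothness. To our knowledge, the worst-case complexity of the best preconditioner on the class of Tao et al. has not been studied.

**Separations from SGD.** Jiang et al. (2024) separate AdaGrad from SGD under separable smoothness with constants $L_i$. The closest works are Tao et al. (2026a, 2026b). The latter prove the tight coefficient $m^2\|\Sigma\|_F^2$ for unpreconditioned matrix SGD by a direct matrix construction, and note that the existing vector bound gives no separation under isotropic noise.

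The exponent $2/3$ also appears in a lower bound of Jiang et al. for AdaGrad, with coefficient $(\sum_i\sigma_i^{2/3}L_i^{1/3})^3$. When $\sum_iL_i=L$, that expression never exceeds $L\|\sigma\|_1^2$. Our instance is not separable, and it behaves as though every coordinate had curvature $L/\log d$.

**Lower complexity bounds.** In Euclidean geometry, SGD is minimax optimal (Arjevani et al., 2023). We borrow from Drori and Shamir (2020) the idea of letting noise raise the objective without changing the observed gradient. Their construction spends a fresh coordinate on each iteration, whereas ours works in a fixed dimension. Our auxiliary one-dimensional instances use the Bernoulli oracle of Jiang et al. (2024) and Tao et al. (2026a).

## 3 Preconditioned SGD: Upper Bound and Lower Bound

### 3.1 Notations and Assumptions

The letters $c,C$ denote positive universal constants, which we do not optimize. We take $x_0=0$ and $\sigma\ne0$, and write

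$$
S=\sum_{i=1}^d\sigma_i^{2/3},\qquad \|\sigma\|_{2/3}^2=S^3,\qquad d_\sigma=\frac{S}{\max_i\sigma_i^{2/3}}\in[1,d].
$$

**Assumption 1a (Initial gap).** $f(x_0)-\inf f\le\Delta$.

**Assumption 2a (Coordinate-wise noise).** Given the past $\mathcal F_{t-1}$, the samples $g_t^1,\dots,g_t^B$ are independent, have mean $\nabla f(x_t)$, and have variance at most $\sigma_i^2$ in coordinate $i$.

**Assumption 3a ($\ell_\infty$-smoothness).** $\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty$ for all $x,y$.

Tao et al. (2026a) state smoothness as a two-sided quadratic bound. By polarization, the two forms agree up to a factor $2$ in $L$.

For a symmetric matrix $P\succ0$, which includes the step size, *preconditioned SGD* is

$$
x_{t+1}=x_t-Pg_t,\qquad g_t=\frac1B\sum_{b=1}^Bg_t^b. \tag{2}
$$

A method is *$\epsilon$-successful* if, on every instance satisfying the assumptions, $\min_{t<T}\|\nabla f(x_t)\|_1<\epsilon$ with probability at least $1/2$. Let $N^\star$ be the least value of $BT$ over all $\epsilon$-successful triples $(P,B,T)$. The triple may depend on $\sigma,L,\Delta$ and $\epsilon$.

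By Markov's inequality and Theorem 1 of Tao et al. (2026a), SignSGD is $\epsilon$-successful with the budget (1). Our hard instances keep the gradient norm equal to $\epsilon$ with probability at least $3/4$. They therefore also give lower bounds for the expected minimum gradient norm used in that paper.

### 3.2 Upper Bound Theory

**Theorem 1.** *Let $\epsilon^2\le L\Delta$, and put $J=\log(2+dL\Delta/\epsilon^2)$. The diagonal preconditioner*

$$
P_{ii}=\frac1L\left(1+\frac{d\,\sigma_i^{2/3}}{S}\right)^{-1} \tag{3}
$$

*is $\epsilon$-successful for some $B,T$ with*

$$
BT\le C\left(\frac{dL\Delta}{\epsilon^2}+\frac{\|\sigma\|_{2/3}^2}{\log(2+d_\sigma/J)}\cdot\frac{L\Delta}{\epsilon^4}\right).
$$

Without the logarithm in the denominator, this follows from the descent lemma. The logarithm comes from a property of $\ell_\infty$-smooth functions: at any one scale, they cannot have full curvature along many disjointly supported directions. The proof is in Appendix A.

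### 3.3 Lower Bound Theory

Define $\kappa(P)=\max_{\|u\|_\infty\le1}\langle u,P^{-1}u\rangle$.

**Theorem 2.** *Let $\epsilon^2\le cL\Delta/\log(1+d)$ and $P\succ0$.*

*(a) If $(P,B,T)$ is $\epsilon$-successful, then for every nonempty $I\subseteq[d]$,*

$$
BT\ge c\left(\frac{dL\Delta}{\epsilon^2}+\frac{\kappa(P)^2\sum_{i\in I}P_{ii}^2\sigma_i^2}{\log(1+|I|)}\cdot\frac{L\Delta}{\epsilon^4}\right). \tag{4}
$$

*Moreover, $\kappa(P)^2\sum_{i\in I}P_{ii}^2\sigma_i^2\ge(\sum_{i\in I}\sigma_i^{2/3})^3$. In particular,*

$$
N^\star\ge c\left(\frac{dL\Delta}{\epsilon^2}+\frac{\|\sigma\|_{2/3}^2}{\log(1+d)}\cdot\frac{L\Delta}{\epsilon^4}\right).
$$

*(b) Consider $x_{t+1}=x_t-\eta_tPg_t$, where the step sizes $\eta_t\ge0$ and batch sizes $B_t$ are arbitrary functions of the past, and $\sum_tB_t\le N$. If this method is $\epsilon$-successful, then*

$$
N\ge c\,\frac{(S-\max_i\sigma_i^{2/3})^3}{\log(1+d)}\cdot\frac{L\Delta}{\epsilon^4}.
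$$

*Proof sketch.* The full argument is in Appendix B.

**Step 1: A slow direction.** We choose the gradient $\gamma$ of norm $\epsilon$ on which $P$ makes the least progress. Each step then lowers the objective by $\epsilon^2/\kappa(P)$.

**Step 2: Terraces.** Around the resulting line of descent we build flat terraces of increasing height. Distance from the line is measured in $\ell_q$ with $q\approx\log d$. A terrace at distance $r$ can have height of order $Lr^2/\log d$, and the gradient on it is still $\gamma$.

**Step 3: Rare kicks.** The oracle spends its variance on rare kicks in single coordinates. A kick in any coordinate lifts the iterate to a higher terrace, so the variances of all coordinates add up.

**Step 4: Optimizing over $P$.** If the sample budget is below (4), then with high probability each lift arrives before the previous height is used up. Hölder's inequality turns (4) into the $\ell_{2/3}$ bound.

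## 4 What the Sign Adds: Comparison with the Best Preconditioner

Up to a logarithm, the ratio between the stochastic terms of $N^\star$ and of (1) is

$$
\rho(\sigma)=\frac{\|\sigma\|_{2/3}^2}{\|\sigma\|_1^2}\in[1,d].
$$

Its extreme cases are the reverse of those of $\chi$. We have $\rho=1$ for one noisy coordinate and $\rho=d$ for homogeneous noise.

**Corollary 1.** *Let $d\ge2$ and $\sigma_i=\bar\sigma$ for all $i$. If $C\log d\le L\Delta/\epsilon^2\le e^{\sqrt d}$, then*

$$
N^\star=\Theta\left(\frac{dL\Delta}{\epsilon^2}+\frac{d}{\log d}\cdot\frac{\|\sigma\|_1^2L\Delta}{\epsilon^4}\right).
$$

*Proof.* Here $d_\sigma=d$ and $J=O(\sqrt d)$, so Theorems 1 and 2 match. ∎

The two theorems have four further consequences.

1. **Deterministic term.** No fixed preconditioner removes the factor $d$.

2. **Plain SGD.** For $P=\eta I$, the coefficient in (4) with $I=[d]$ is $d^2\|\sigma\|_2^2/\log(1+d)$. This exceeds the vector bound of Tao et al. (2026a) by a factor of order $d/\log d$ for every profile.

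3. **Noise whitening.** Diffusion models associate SignSGD with $P\propto\operatorname{diag}(1/\sigma_i)$. For this choice the coefficient in (4) is $d\|\sigma\|_1^2/\log(1+d)$. So whitened SGD loses a factor $\Omega(d/\log d)$ to SignSGD for *every* positive profile.

4. **Power laws.** Let $\sigma_i=i^{-a}$, with $L\Delta/\epsilon^2$ polynomial in $d$. Take $I=[d]$ in (4) for $a<3/2$, and $I=\{1\}$ for $a>3/2$. Up to constants depending on $a$, the ratio of the stochastic terms is

$$
\frac d{\log d}\quad(0\le a<1),\qquad \frac{d^{3-2a}}{\log d}\quad(1<a<3/2),\qquad 1\quad(a>3/2).
$$

Knowing the exact covariance does not help. Our hard oracles have covariance $\preceq\operatorname{diag}(\sigma_i^2)$. It can be raised to equality by adding independent noise that vanishes with probability arbitrarily close to one.

The shape of the noise distribution does matter, as the following consequence of Grothendieck's inequality shows.

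**Proposition 1.** *Let $\epsilon^2\le L\Delta$. On instances with conditionally Gaussian noise, a diagonal preconditioner is $\epsilon$-successful with $O(dL\Delta/\epsilon^2+\|\sigma\|_1^2L\Delta/\epsilon^4)$ samples.*

Thus the gap $\rho$ is invisible to Gaussian models of the noise. It measures the value of bounding each coordinate of the update when only variances are controlled.

## 5 Matrix Optimizers

### 5.1 Notations and Assumptions

Let $F:\mathbb R^{m\times n}\to\mathbb R$ with $m\le n$. Success is now measured in the nuclear norm $\|\cdot\|_*$.

**Assumption 1b.** $F(W_0)-\inf F\le\Delta$.

**Assumption 2b.** Given the past, the samples are independent and unbiased, and the noise $\xi$ of each satisfies $\mathbb E[\xi\xi^\top\mid\mathcal F_{t-1}]\preceq\Sigma^2$.

**Assumption 3b.** $\|\nabla F(W)-\nabla F(W')\|_*\le L\|W-W'\|_{\rm op}$.

Write $\Sigma=\sum_i\sigma_iv_iv_i^\top\neq0$ with orthonormal $v_i$ and $\sigma_1\ge\dots\ge\sigma_m\ge0$. Put $\|\Sigma\|_{2/3}=\|\sigma\|_{2/3}$. Muon attains (1) with $\|\Sigma\|_*$ in place of $\|\sigma\|_1$ (Tao et al., 2026a, Theorem 4).

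### 5.2 Fixed Preconditioners

In (2) we allow any positive definite linear operator $P$ on $\mathbb R^{m\times n}$. This includes entrywise, Kronecker-factored and full $mn\times mn$ preconditioners.

**Theorem 3.** *For $\epsilon^2\le cL\Delta$,*

$$
N^\star=\Theta\left(\frac{mL\Delta}{\epsilon^2}+\frac{\|\Sigma\|_{2/3}^2L\Delta}{\epsilon^4}\right).
$$

*The upper bound is attained by left multiplication with $L^{-1}(I+m\Sigma^{2/3}/S)^{-1}$.*

For rank-one $\Sigma$, Muon's stochastic speedup is $m^2$ over SGD (Tao et al., 2026b), and preconditioning reduces it to a constant. For isotropic $\Sigma$ the speedup is $m$, and preconditioning does not reduce it.

### 5.3 Delayed Preconditioners

Muon's update has the form

$$
W_{t+1}=W_t-A_tG_t,\qquad A_t\succeq0, \tag{5}
$$

with $A_t=\eta((G_tG_t^\top)^\dagger)^{1/2}$. We call a method of the form (5) *delayed* if $A_t$ and the batch size $B_t$ are fixed before the batch at step $t$ is drawn. An example is one-sided Shampoo (An et al., 2025) with its statistics lagged by one step.

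**Theorem 4.** *Let $n\ge2$ and $\epsilon^2\le cL\Delta$. There is a single objective $F$ satisfying Assumptions 1b and 3b with the following property. For every delayed method using at most $c\|\Sigma\|_{2/3}^2L\Delta/\epsilon^4$ samples, there is an oracle satisfying Assumption 2b under which, with probability at least $3/4$, every iterate has $\|\nabla F(W_t)\|_*=\epsilon$.*

The method may know $F$, and the size of $A_t$ is unrestricted. The oracle's law at step $t$ depends on $(W_t,A_t,B_t)$, as Assumption 2b permits. Together, Theorems 3 and 4 show that adapting a left preconditioner to the past does not improve the worst-case stochastic term. Adapting it to the current batch improves that term by the factor $\rho(\sigma)$.

## 6 Conclusion

The stochastic advantage of sign methods over SGD has two sources. One is a rescaling of noisy directions, which a fixed preconditioner can reproduce. The other, of size $\rho(\sigma)$ up to a logarithm, is beyond every fixed preconditioner and is largest for homogeneous noise.

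Our lower bounds do not cover momentum, time-varying diagonal preconditioners, or delayed two-sided preconditioners. For vectors, a factor of at most $\log d$ remains open for some irregular profiles and for exponentially small $\epsilon$.

## Appendix A. Upper Bounds for Vectors

### A.1 Curvature along Disjoint Directions

Hájek (1998) showed that a function on $c_0$ with uniformly continuous derivative changes little along most vectors of a long block sequence. We need the rate $1/\log h$ for $h$ vectors and a Lipschitz derivative. The symmetrization below follows Hájek. The same logarithm appears in the soft-max lower bound of Epasto et al. (2020).

**Lemma 1.** *Let $h\ge16$. Suppose that $G:\mathbb R^h\to\mathbb R$ satisfies Assumption 3a with constant $1$, and that $G(0)=0$ and $\nabla G(0)=0$. Then*

$$
\Big|\frac1h\sum_{j=1}^hG(e_j)\Big|\le\frac{6}{\lfloor\log_{16}h\rfloor}.
$$

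*Proof.* Averaging over coordinate permutations preserves the hypotheses. So we may assume that $G$ is symmetric, and bound $|G(e_1)|$. Equal coordinates of a point then have equal partial derivatives.

Let $k=\lfloor\log_{16}h\rfloor$. Choose disjoint sets $I_0=\{1\},I_1,\dots,I_k$ with $|I_j|=4^j$, and define

$$
z(t)=\sum_{j=0}^k(t-j/k)_+\mathbf 1_{I_j},\qquad 0\le t\le1 .
$$

Fix $t\in(b/k,(b+1)/k)$ with $0\le b<k$, and put $M_j=\sum_{i\in I_j}\partial_iG(z(t))$. Then $\frac{d}{dt}G(z(t))=\sum_{j\le b}M_j$.

At least $h/2$ coordinates of $z(t)$ vanish, including those in $I_{b+1}$. Since $\|\nabla G(z(t))\|_1\le1$, we get $|M_{b+1}|\le2\cdot4^k/h\le1/k$.

Now fix a parity. For every $j\le b$ of that parity, lower the value on $I_j$ to the value on $I_{j+1}$. This moves the point by at most $1/k$ in $\ell_\infty$. By symmetry, the sums $M_j'$ at the new point satisfy $M_j'=M_{j+1}'/4$ for these $j$. The pairs $(j,j+1)$ are disjoint, so smoothness bounds the sum of $|M_j-M_{j+1}/4|$ over these $j$ by $1/k$. Adding the two parities gives

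$$
\sum_{j\le b}|M_j|\le\frac2k+\frac14\sum_{j\le b}|M_j|+\frac1{4k}.
$$

Hence $\sum_{j\le b}|M_j|\le3/k$, and integration gives $|G(z(1))|\le3/k$.

Repeat the argument with the first coordinate frozen at $1$, using only the indices $1\le j\le b$. This path joins $e_1$ to $z(1)$, so $|G(z(1))-G(e_1)|\le3/k$. ∎

**Lemma 2.** *Let $R:\mathbb R^d\to\mathbb R$ satisfy Assumption 3a, with $R(0)=0$ and $\nabla R(0)=0$. Let $\zeta$ be a random vector with $\mathbb E\|\zeta\|_2^2\le v$ and $\mathbb E\zeta_i^2\le v/D$ for all $i$. Then for every $r_+>0$ and integer $K\ge1$,*

$$
\mathbb E\big[R(\zeta)\mathbf 1\{2^{-K}r_+<\|\zeta\|_\infty\le r_+\}\big]\le\frac{CLv}{\log(2+D/K)}.
$$

*Proof.* Put $\ell=\log(2+D/K)$. Since $R(z)\le L\|z\|_\infty^2/2$, we may assume $\ell\ge6$. Let $h=\lceil e^{\ell/2}\rceil$, and fix one of the $K$ scales $r=2^{-j}r_+$, where $0\le j<K$.

Suppose that $z_1,\dots,z_h$ have disjoint supports and $\|z_j\|_\infty\le r$. Lemma 1 applies to $G(t)=R(\sum_jt_jz_j)/(Lr^2)$. So some $j$ has $R(z_j)\le C_1Lr^2/\ell$, for a universal $C_1$.

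Call $z$ *bad* if $\|z\|_\infty\le r$, it has at most $\ell^3$ nonzero entries, and $R(z)>C_1Lr^2/\ell$. A maximal family of disjointly supported bad vectors has fewer than $h$ members. The union $H_r$ of their supports has size at most $h\ell^3$, and it meets the support of every bad vector.

Let $r/2<\|z\|_\infty\le r$, and obtain $z'$ by setting to zero the entries of magnitude at most $r/\ell$. There are three cases.

- If $z'$ has more than $\ell^3$ nonzero entries, then $\|z\|_2^2\ge\ell r^2$. Hence $R(z)\le L\|z\|_2^2/\ell$.
- If $z'$ has at most $\ell^3$ nonzero entries and is not bad, then $R(z)\le R(z')+Lr^2/\ell\le4(C_1+1)L\|z\|_2^2/\ell$.
- If $z'$ is bad, then $|z_i|>r/\ell$ for some $i\in H_r$. Hence $R(z)\le L\ell^2z_i^2$.

Let $H=\bigcup_rH_r$. On all $K$ scales we have

$$
R(z)\le\frac{CL}{\ell}\|z\|_2^2+L\ell^2\sum_{i\in H}z_i^2 .
$$

Since $K/D\le2e^{-\ell}$, the last term has expectation at most $LKh\ell^5v/D\le C\ell^5e^{-\ell/2}Lv\le CLv/\ell$. ∎

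### A.2 Proof of Theorem 1

The matrix (3) satisfies $P_{ii}\le1/L$ and $\operatorname{Tr}P^{-1}=2dL$. Thus every vector $g$ satisfies

$$
L\|Pg\|_\infty^2\le\langle g,Pg\rangle,\qquad \|g\|_1^2\le2dL\langle g,Pg\rangle.
$$

For $y=x_t-P\nabla f(x_t)$, the descent lemma gives

$$
f(y)\le f(x_t)-\frac{\|\nabla f(x_t)\|_1^2}{4dL}. \tag{6}
$$

We have $x_{t+1}=y+\zeta$, where $\zeta$ is conditionally centered and

$$
\mathbb E[\zeta_i^2\mid\mathcal F_{t-1}]\le\frac{P_{ii}^2\sigma_i^2}{B}\le v\,\frac{\sigma_i^{2/3}}S,\qquad v:=\frac{S^3}{d^2L^2B}.
$$

Normalize $\inf f=0$. Put $M=4\Delta$, $\ell=\log(2+d_\sigma/J)$ and $r_+=\ell\sqrt{M/L}$. Let $\tau$ be the first time at which $\|\nabla f(x_t)\|_1<\epsilon$ or $f(x_t)\ge M$.

For $t<\tau$ we have $f(y)<M$, so $\|\nabla f(y)\|_1\le\sqrt{2LM}$. Let $R(z)=f(y+z)-f(y)-\langle\nabla f(y),z\rangle$. Then

$$
\begin{aligned}
\min\{f(x_{t+1}),M\}\le{}& f(y)+\langle\nabla f(y),\zeta\rangle+R(\zeta)\mathbf 1\{\|\zeta\|_\infty\le r_+\}\\
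&+\big(M+\sqrt{2LM}\,\|\zeta\|_\infty\big)\mathbf 1\{\|\zeta\|_\infty>r_+\}.
\end{aligned}
$$

The last term is at most $L\|\zeta\|_\infty^2(\ell^{-2}+\sqrt2\,\ell^{-1})$, so its conditional mean is at most $CLv/\ell$.

Choose $K=O(J)$ with $2^{-K}r_+\le\epsilon/(4L\sqrt d)$. Below this scale, $R(\zeta)\le\epsilon^2/(32dL)$. Between this scale and $r_+$, Lemma 2 with $D=d_\sigma$ bounds the contribution by $CLv/\ell$. Together with (6), this gives

$$
\mathbb E[\min\{f(x_{t+1}),M\}\mid\mathcal F_{t-1}]\le f(x_t)-\frac{7\epsilon^2}{32dL}+\frac{CLv}{\ell}\qquad(t<\tau).
$$

Take $B=\lceil C'S^3/(d\ell\epsilon^2)\rceil$ with $C'$ large. The right side is then at most $f(x_t)-\epsilon^2/(8dL)$. Optional stopping gives $\mathbb E\tau\le8dL\Delta/\epsilon^2$ and $\Pr(f(x_\tau)\ge M)\le1/4$. For $T=\lceil32dL\Delta/\epsilon^2\rceil$, Markov's inequality gives $\Pr(\tau\ge T)\le1/4$. So the triple is $\epsilon$-successful, and $BT$ satisfies the stated bound. ∎

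### A.3 Proof of Proposition 1

Take $P_{ii}=L^{-1}(1+d\sigma_i/\|\sigma\|_1)^{-1}$. Then (6) still holds, and the conditional covariance $Q$ of $\zeta$ has $Q_{ii}\le\|\sigma\|_1^2/(d^2L^2B)$.

Grothendieck's inequality (see Pisier, 2012) gives $\langle H,Q\rangle\le2\|H\|_{\infty\to1}\max_iQ_{ii}$ for every matrix $H$ and every $Q\succeq0$. After mollifying $f$, Gaussian integration by parts yields

$$
\mathbb Ef(y+\zeta)-f(y)=\frac12\int_0^1\mathbb E\langle\nabla^2f(y+\sqrt s\,\zeta),Q\rangle\,ds\le\frac{\|\sigma\|_1^2}{d^2LB}.
$$

With $B=\lceil8\|\sigma\|_1^2/(d\epsilon^2)\rceil$, each step before success lowers $f$ by at least $\epsilon^2/(8dL)$ in conditional expectation. Hence $T=\lceil16dL\Delta/\epsilon^2\rceil$ suffices. ∎

## Appendix B. Lower Bounds

We treat vectors and matrices together. In this appendix, $\|\cdot\|$ is the $\ell_\infty$-norm or the operator norm, and $\|\cdot\|_*$ is its dual.

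A centered random element $\xi$ is *admissible* if it satisfies the variance bound of Assumption 2a or 2b. If $\xi$ is admissible, then so is every centered $\xi'$ with $\mathbb E[\xi'\otimes\xi']\preceq\mathbb E[\xi\otimes\xi]$.

For an even integer $q\ge2$, a *$q$-seminorm* is a function $\phi(x)=\|\mathcal Ax\|_q$, with $\mathcal A$ linear, such that $\phi(x)\le\|x\|$. Where $\phi(x)>0$, it is smooth, and Hölder's inequality gives

$$
|D\phi(x)[h]|\le\|h\|,\qquad 0\le D^2\phi(x)[h,h]\le\frac{(q-1)\|h\|^2}{\phi(x)}. \tag{7}
$$

### B.1 The Terraced Objective

**Lemma 3.** *Let $\phi$ be a $q$-seminorm, let $\|\gamma\|_*=\epsilon$ with $\epsilon^2\le cL\Delta/q$, and let $\Gamma>0$. Let $\mathcal P$ be a family of positive semidefinite operators. Suppose that there is an admissible $\xi$ such that every $P\in\mathcal P$ satisfies*

$$
\phi(P\gamma)=0,\qquad |\langle\gamma,P\xi\rangle|\le6\epsilon\,\phi(P\xi)\ \text{ a.s.},\qquad \mathbb E\,\phi(P\xi)^2\ge\Gamma\langle\gamma,P\gamma\rangle^2. \tag{8}
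$$

*Then there is an $L$-smooth $f\ge0$ with $f(0)=\Delta$ that has the following property. Consider any method $x_{t+1}=x_t-P_tg_t$ in which $P_t\in\mathcal P$ and $B_t$ are determined by the past, and $\sum_tB_t\le N\le c\Gamma L\Delta/q$. For some admissible oracle, with probability at least $3/4$, all iterates satisfy $\nabla f(x_t)=\gamma$.*

*Proof.* **Step 1: The objective.** For a large universal $C_0$ and $j\ge0$, set

$$
\delta_j=2^{-j-4},\qquad r_0^2=\frac{C_0q\Delta}{L},\qquad r_{j+1}=\frac{r_j}{\delta_j^4},\qquad D_j=\Delta\,\frac{r_j^2}{r_0^2}.
$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth $H\ge0$ with $H(s)=1+s$ for $|s|\le1/2$ and $H'(s)=0$ for $|s|\ge1$. Define

$$
V(x)=\Delta+\sum_{j\ge1}(D_j-D_{j-1})\,\psi\!\left(\frac{\phi(x)}{r_j}\right),\qquad f(x)=V(x)\,H\!\left(\frac{\langle\gamma,x\rangle}{V(x)}\right).
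$$

Clearly $f\ge0$ and $f(0)=\Delta$.

Near any point, at most one summand of $V$ is nonconstant. So (7) gives $|D^2V[h,h]|\le L_0\|h\|^2$ with $L_0=Cq\Delta/r_0^2=CL/C_0$. Since $V\ge0$, this implies $\|\nabla V\|_*^2\le2L_0V$. With $s=\langle\gamma,x\rangle/V$,

$$
D^2f[h,h]=\big(H(s)-sH'(s)\big)D^2V[h,h]+\frac{H''(s)}V\big(\langle\gamma,h\rangle-s\,DV[h]\big)^2 .
$$

Hence $|D^2f[h,h]|\le C(L_0+\epsilon^2/\Delta)\|h\|^2\le\frac L2\|h\|^2$, for $C_0$ large and $c$ small. By polarization, $f$ is $L$-smooth.

Let *terrace $0$* be the set $\{\phi\le r_1/2\}$. For $k\ge1$, let *terrace $k$* be the set $\{r_k\le\phi\le r_{k+1}/2\}$. On terrace $k$ we have $V=D_k$ and $\nabla V=0$. Define the *depth* $a(x)=-\langle\gamma,x\rangle$. Then

$$
x\text{ lies on terrace }k\text{ and }|a(x)|\le D_k/2\quad\Longrightarrow\quad\nabla f(x)=\gamma. \tag{9}
$$

**Step 2: The oracle.** Suppose that $x$ is on terrace $k$ and that the method has chosen $(P,B)$. Put $\alpha=\langle\gamma,P\gamma\rangle$. The *target* of the step is the least $j\ge0$ with $a(x)+\alpha\le D_j/8$. The step is *active* if

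$$
j>k\qquad\text{and}\qquad\frac\alpha B\ge\frac{D_{j-1}}{16N}.
$$

On inactive steps, and off the terraces, the oracle is exact. On an active step, set

$$
\lambda=\frac1{\delta_j}\min\Big\{1,\frac{16\alpha}{D_{j-1}}\Big\},\qquad s_j=\frac{r_j}{\delta_j},\qquad \nu=\mathbb E\,\phi(P\xi)^2>0.
$$

Let $w$ be distributed as $\xi/\phi(P\xi)$ after reweighting the law of $\xi$ by $\phi(P\xi)^2/\nu$. Then $\phi(Pw)=1$, $|\langle\gamma,Pw\rangle|\le6\epsilon$, and $\nu\,\mathbb E[w\otimes w]\preceq\mathbb E[\xi\otimes\xi]$.

Each sample is independently *kicked* with probability $\min\{1,\lambda/B\}$. A kicked sample equals $\nabla f(x)+Bs_jUw$, with a fresh $w$ and an independent $U$ uniform on $[-1,1]$. The other samples are exact.

This noise is centered, and it is admissible if $\lambda Bs_j^2\le\nu$. Since the step is active,

$$
\lambda Bs_j^2\le\frac{256N\alpha^2r_j^2}{\delta_j^3D_{j-1}^2}=\frac{N\alpha^2r_0^2}{\Delta^2}\cdot\frac{256\,r_0^2}{r_{j-1}^2\,\delta_{j-1}^8\,\delta_j^3}.
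$$

The last fraction decreases in $j$, because consecutive values have ratio $2^{11}\delta_{j-1}^8<1$. It is therefore bounded by a universal constant. Thus $\lambda Bs_j^2\le CNq\alpha^2/(L\Delta)\le\Gamma\alpha^2\le\nu$.

**Step 3: A kicked step reaches its target.** Suppose that the hypothesis of (9) holds, and condition on the step having $Z\ge1$ kicks. Each kick moves the iterate by $-s_jUPw$.

Fix everything except the value of $U$ in the first kick. By the triangle inequality, the values of $U$ for which the new point has $\phi<r_j$ form a set of diameter at most $2r_j/s_j=2\delta_j$. So this event has probability at most $\delta_j$.

Also $\mathbb E[Z\mid Z\ge1]\le1+\lambda\le2/\delta_j$. Hence $Z\le2/\delta_j^2$ except with probability $\delta_j$. In that case the new point has

$$
\phi\le\frac{r_j}2+\frac{2r_j}{\delta_j^3}\le\frac{r_{j+1}}2 .
$$

In the same case, the kicks change the depth by at most $12\epsilon r_j/\delta_j^3\le D_j/8$. This uses $\delta_j^3r_j\ge r_0$ for $j\ge1$, and $96\epsilon r_0\le\Delta$.

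So with conditional probability at least $1-2\delta_j\ge1-2\delta_{k+1}$, the iterate arrives on terrace $j$ with depth in $[-D_j/2,D_j/4]$.

**Step 4: A kick comes in time.** Suppose that the iterate has arrived on terrace $k$ with depth in $[-D_k/2,D_k/4]$. This holds initially with $k=0$. While (9) applies, a step without kicks preserves $\phi$ and adds $\alpha\ge0$ to the depth.

Assume that the depth passes $D_k/2$ before any kick occurs. Consider the steps up to that time that end at depth above $D_k/4$. Their values of $\alpha$ sum to more than $D_k/4$, and all but possibly the last have target $k+1$.

- If the last has target $j\ge k+2$, then its $\alpha$ exceeds $D_{j-1}/8-D_k/2\ge D_{j-1}/16$. Since $B\le N$, it is active, with $\lambda=1/\delta_j$.
- Otherwise all have target $k+1$. Since $\sum_tB_t\le N$, the inactive ones contribute at most $D_k/16$ to the sum of the $\alpha$'s. The active ones therefore contribute more than $D_k/16$.

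In both cases, the values of $\lambda$ since arrival sum to at least $1/\delta_{k+1}$.

An active step has no kick with conditional probability at most $e^{-\lambda}$. Hence $\mathbf 1\{\text{no kick since arrival}\}\exp(\sum\lambda)$ is a nonnegative supermartingale. So the assumed event has probability at most $e^{-1/\delta_{k+1}}\le\delta_{k+1}$.

Until a failure occurs, the terrace index only increases. The total failure probability in Steps 3 and 4 is thus at most $3\sum_{k\ge0}\delta_{k+1}=3/16$. If there is no failure, (9) applies to every iterate. ∎

For constant $(P,B)$, the law of this oracle depends only on the query point.

### B.2 A Fixed Preconditioner

**Lemma 4.** *Let $P\succ0$ and $\kappa=\max_{\|u\|\le1}\langle u,P^{-1}u\rangle$. Let $E_1,\dots,E_k$ satisfy $\|E_i\|_*=1$, and put $p_i=\langle E_i,PE_i\rangle$. Assume that:*

1. *$\sum_i1/p_i\le\kappa$;*
2. *centered noise with second moment $\sum_i\sigma_i^2E_i\otimes E_i$ is admissible;*
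3. *some $q$-seminorm $\phi_0$ satisfies $\phi_0(x)\ge|\langle E_i,x\rangle|/3$ for all $i$ and $x$.*

*If $\epsilon^2\le cL\Delta/q$ and $(P,B,T)$ is $\epsilon$-successful, then*

$$
BT\ge c\left(\frac{kL\Delta}{\epsilon^2}+\frac{\kappa^2\sum_ip_i^2\sigma_i^2}{q}\cdot\frac{L\Delta}{\epsilon^4}\right).
$$

*For the schedules of Theorem 2(b), the second term remains a lower bound on $N$ after at most one index is removed from the sum.*

*Proof.* Let $u$ attain $\kappa$, and put $\hat\gamma=P^{-1}u/\kappa$ and $\gamma=\epsilon\hat\gamma$. Then $\langle\hat\gamma,u\rangle=1$. The Cauchy–Schwarz inequality for $P^{-1}$ gives $\|\hat\gamma\|_*=1$. Also $P\gamma=\epsilon u/\kappa$ and $\langle\gamma,P\gamma\rangle=\epsilon^2/\kappa$.

Call $i$ *regular* if $\kappa p_i\ge2$. By condition 1, at most one index is not regular.

**Regular indices.** Put $\Pi x=x-\langle\hat\gamma,x\rangle u$ and $\phi=\frac12\phi_0\circ\Pi$. Since $\|\Pi x\|\le2\|x\|$ and $\Pi u=0$, this is a $q$-seminorm with $\phi(P\gamma)=0$. For regular $i$,

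$$
\langle E_i,\Pi PE_i\rangle=p_i-\frac{\langle u,E_i\rangle^2}\kappa\ge\frac{p_i}2 .
$$

Therefore

$$
\phi(PE_i)\ge\frac{p_i}{12},\qquad|\langle\gamma,PE_i\rangle|\le\frac\epsilon\kappa\le6\epsilon\,\phi(PE_i).
$$

Let $\xi=\pm\sqrt{k'}\,\sigma_iE_i$, with a random sign and with $i$ uniform on the $k'$ regular indices. Then (8) holds for $\mathcal P=\{\eta P:\eta\ge0\}$ with

$$
\Gamma=\frac{\kappa^2}{144\epsilon^4}\sum_{i\text{ regular}}p_i^2\sigma_i^2 .
$$

If this sum is positive, Lemma 3 gives the claimed bound for the regular indices, including the claim about schedules. If it vanishes, there is nothing to prove for them.

**The deterministic term.** Run (2) on $f(x)=\Delta H(\langle\gamma,x\rangle/\Delta)$ with exact gradients. The gradient equals $\gamma$ as long as $t\epsilon^2/\kappa\le\Delta/2$. Success therefore requires

$$
T\ge\frac{\kappa\Delta}{2\epsilon^2}. \tag{10}
$$

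Next consider $f_\omega(x)=-(\epsilon/\omega)\sin(\omega\langle E_i,x\rangle)$, with $L/(2\epsilon)\le\omega\le L/\epsilon$. It is $L$-smooth with gap at most $2\epsilon^2/L\le\Delta$. Its gradient is $-\epsilon E_i$ on the set $\Lambda=\{x:\omega\langle E_i,x\rangle\in2\pi\mathbb Z\}$.

If $p_iL\ge2\pi$, take $\omega=\frac{2\pi}{\epsilon p_i}\lfloor\frac{p_iL}{2\pi}\rfloor$. With exact gradients, the iterates never leave $\Lambda$. So success requires $p_i<2\pi/L$ for all $i$. Then $\kappa\ge kL/(2\pi)$, and (10) gives the first term.

**The irregular index.** Let $i$ be irregular. Take $\omega=L/\epsilon$ and $\theta=p_iL/(2\pi B)<1$. On $\Lambda$, let each sample be $-\epsilon E_i/\theta$ with probability $\theta$, and zero otherwise. Elsewhere the oracle is exact.

Each nonzero sample increases $\omega\langle E_i,x\rangle$ by $2\pi$, so the iterates stay in $\Lambda$. This oracle is admissible if $\epsilon^2/\theta\le\sigma_i^2$. Success therefore requires $B\ge p_i\sigma_i^2L/(2\pi\epsilon^2)$. By (10) and $\kappa p_i<2$,

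$$
BT\ge\frac{\kappa p_i\sigma_i^2L\Delta}{4\pi\epsilon^4}\ge\frac{\kappa^2p_i^2\sigma_i^2L\Delta}{8\pi\epsilon^4}.
$$

Averaging the three lower bounds completes the proof. ∎

### B.3 Proof of Theorem 2

For every $E$ of unit Euclidean norm, Cauchy–Schwarz gives

$$
\langle E,P^{-1}E\rangle\ge\frac1{\langle E,PE\rangle}. \tag{11}
$$

Averaging over $u\in\{\pm1\}^d$ then shows $\kappa(P)\ge\operatorname{Tr}P^{-1}\ge\sum_i1/P_{ii}$.

Let $q$ be the least even integer with $q\ge\max\{2,\log|I|\}$. Since $|I|^{-1/q}\ge1/e$, Lemma 4 applies with $E_i=e_i$ for $i\in I$ and $\phi_0(x)=|I|^{-1/q}\|x_I\|_q$. This gives the second term of (4), and the choice $I=[d]$ gives the first.

For any set of indices, Hölder's inequality and condition 1 give

$$
\Big(\sum_i\sigma_i^{2/3}\Big)^3\le\Big(\sum_i\frac1{p_i}\Big)^2\sum_ip_i^2\sigma_i^2\le\kappa^2\sum_ip_i^2\sigma_i^2 . \tag{12}
$$

This completes part (a). For part (b), take $I=[d]$ and apply (12) to the regular indices. ∎

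## Appendix C. Analysis for Matrices

### C.1 Proof of Theorem 3

**Upper bound.** Let $A=L^{-1}(I+m\Sigma^{2/3}/S)^{-1}$. Then $A\preceq I/L$ and $\operatorname{Tr}A^{-1}=2mL$. So every matrix $G$ satisfies

$$
L\|AG\|_{\rm op}^2\le\langle G,AG\rangle,\qquad \|G\|_*^2\le\|A^{-1/2}\|_F^2\|A^{1/2}G\|_F^2=2mL\langle G,AG\rangle .
$$

Thus (6) holds with $m$ and the nuclear norm in place of $d$ and the $\ell_1$-norm. The noise $\zeta$ in the update satisfies

$$
\mathbb E[\|\zeta\|_{\rm op}^2\mid\mathcal F_{t-1}]\le\frac{\operatorname{Tr}(A^2\Sigma^2)}B\le\frac{S^3}{m^2L^2B}.
$$

Take $B=\lceil4S^3/(m\epsilon^2)\rceil$. By the descent lemma, each step before success lowers $F$ by at least $\epsilon^2/(8mL)$ in conditional expectation. Hence $T=\lceil16mL\Delta/\epsilon^2\rceil$ suffices.

**Lower bound.** Put $E_{ij}=v_ie_j^\top$ and $p_{ij}=\langle E_{ij},PE_{ij}\rangle$. For each cyclic shift $s$ modulo $n$, every signed sum $\sum_i\pm E_{i,i+s}$ has operator norm $1$. Averaging over the signs and using (11) gives $\kappa\ge\sum_i1/p_{i,i+s}$. Averaging over $s$, we find a column $j$ with $\sum_i1/p_{ij}\le\kappa$.

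Apply Lemma 4 to $E_{1j},\dots,E_{mj}$, with $\phi_0(W)=\|We_j\|_2$ and $q=2$. Condition 2 holds because $\sum_i\sigma_i^2E_{ij}E_{ij}^\top=\Sigma^2$. Inequality (12) gives the result. ∎

### C.2 Proof of Theorem 4

Let $k=\min\{m,n-1\}$, so that $k\ge m/2$ and $S_k:=\sum_{i\le k}\sigma_i^{2/3}\ge S/2$. With $z\sim\mathcal N(0,I_m)$, set

$$
\gamma=\frac\epsilon{S_k}\sum_{i\le k}\sigma_i^{2/3}v_ie_i^\top,\qquad\phi(W)=\|We_n\|_2,\qquad\xi=\Sigma ze_n^\top .
$$

Then $\|\gamma\|_*=\epsilon$, the function $\phi$ is a $2$-seminorm, and $\mathbb E[\xi\xi^\top]=\Sigma^2$.

Let $A\succeq0$ and $a_i=v_i^\top Av_i$. The matrices $\gamma$ and $\xi$ occupy disjoint columns, and left multiplication keeps zero columns zero. Hence $\phi(A\gamma)=0$ and $\langle\gamma,A\xi\rangle=0$. By Cauchy–Schwarz,

$$
\langle\gamma,A\gamma\rangle^2=\frac{\epsilon^4}{S_k^4}\Big(\sum_{i\le k}\sigma_i^{1/3}\cdot\sigma_ia_i\Big)^2\le\frac{\epsilon^4}{S_k^3}\|A\Sigma\|_F^2=\frac{\epsilon^4}{S_k^3}\,\mathbb E\,\phi(A\xi)^2 .
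$$

So (8) holds for all left multiplications by positive semidefinite matrices, with $\Gamma=S_k^3/\epsilon^4\ge\|\Sigma\|_{2/3}^2/(8\epsilon^4)$. Lemma 3 completes the proof. ∎
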